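# Quadrotor landing from an unknown height with delayed optical flow: A memoryless control approach and its sharp speed limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper addresses the landing of a quadrotor whose visual measurements carry no scale and act with a delay. The loop gain of the usual optical flow controllers grows as the inverse of the height, which makes them unstable near the ground. Existing remedies identify the scale online or start from a gain matched to the initial height. It is shown here that neither is necessary. A fixed memoryless function of the translational optical flow and of the bearing of one landmark brings the vehicle asymptotically to rest on the landmark, without collision or rebound, under every time-varying latency below a known bound $h$. The initial height, horizontal position and horizontal velocity are arbitrary. The result assumes exact measurements, no disturbance, and a vehicle that is already descending, slowly enough in an explicit sense.

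The achievable rate is then determined. One such law makes the height decay as $\exp\big(-(1+o(1))\sqrt{t\log t/h}\big)$. Under the constant delay $h$, no continuous monotone function of the flow divergence that lands all sufficiently slow descents from every height without rebound does better, even in the constant. Further results concern the absence of self-induced oscillations, small vertical disturbances, and straight flight through a window.

## I. Introduction

A camera and an inertial measurement unit (IMU) form one of the lightest sensor suites available to an aerial vehicle. Above a textured plane they provide the translational optical flow $v/d$, the ratio of the velocity to the height. Image-based visual servo (IBVS) control uses this ratio directly, with the aim of landing without reconstructing either quantity.

For a vehicle that responds instantaneously, this aim has been achieved [1]–[4]. Feeding back the flow produces a damping term $-kv/d$, whose coefficient blows up at the ground and thereby prevents collision. Tang et al. [1] identify the high-gain character of earlier designs as a drawback and let the desired flow vanish at touchdown. Their closed loop still contains the coefficient $k/d$, however, and their analysis neglects the response time of the inner loop. With a delay, such a loop becomes unstable below a height proportional to $k$ [5]. This dependence of the usable gain on the unknown height is regarded as a fundamental problem of optical flow control [6].

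The question studied here is whether one fixed function of the image measurements can land a vehicle from every height in spite of a delay. The following informal computation suggests an answer. Let $\tau$ be the time-to-contact, and let the commanded deceleration be $f(\tau)$. A descent with slowly varying $\tau$ requires a deceleration close to $d/\tau^2$, so that $f(\tau)\approx d/\tau^2$. The incremental gain of the velocity loop is then

$$\frac{\tau^2|f'(\tau)|}{d}\approx\frac{|f'(\tau)|}{f(\tau)} .$$

For $f(\tau)=Ae^{-\tau/T}$ this equals $1/T$ at every height. The motion of the vehicle performs the gain scheduling.

The contributions are the following.

1. A class of memoryless IBVS laws is proved to land the undisturbed vehicle on a point target under any latency bounded by $h$, from any height, once a sufficiently slow descent is under way (Theorem 1). The result covers the underactuated rigid-body model started in level flight.
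2. For a constant delay, the fastest height decay among monotone memoryless laws of the divergence that land from every height without rebound is found, with its exact constant (Theorem 2). In particular, the exponential landing of the delay-free theory is impossible in this class.
3. For the exponential law and a constant delay $h<\pi T/2$, self-induced oscillations die out. A small vertical disturbance of size $\delta$ is tolerated down to a height $O(\delta\log^2(1/\delta))$ (Proposition 1).
4. The same gains give collision-free straight flight in an arbitrary static scene, given the flow relative to its nearest point (Proposition 2).

Section II describes the model and Section III the image features. Section IV states the control laws and the results. Section V concludes, and the proofs are collected in the Appendix.

### A. Related Work

Nonlinear proofs of optical flow landing are given in [1]–[4], without delay in the visual loop. De Croon [5] derived the height-dependent stability limit from a linearized model and proposed to use the onset of oscillations as a distance sensor. Ho et al. [6] use this principle to initialize a gain, which is then reduced during the descent. Ho and Zhou [7] identify the height-dependent control effectiveness online. Alves et al. [8] combine stability and disturbance-rejection bounds into a height-dependent gain region, and schedule the gains after a probing phase. All of these remedies rely on an internal state or a clock.

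Braking by time-to-contact goes back to Lee [9]. Gains have been scheduled on time-to-contact [10], but the initial gain must then suit the initial height and speed, as discussed in [6]. Nonlinear flow controllers have also been obtained by evolutionary search [11]. The observation that thrust is a proxy for height during a constant-divergence approach is due to van Breugel et al. [12], who used it for estimation. The computation above turns it into a design principle for a static law. No earlier proof of landing from every height by a static flow law under delay, and no corresponding rate limit, appears to be known.

Several tools used below are classical. The basic a priori estimate is in the spirit of Wright's bound for the delayed logistic equation [13], and Proposition 1 uses the proof of Wright's conjecture completed in [14]. The horizontal control is a form of proportional navigation, analyzed by a Razumikhin argument [15]. The inner loop uses differential flatness [16].

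## II. Quadrotor Modeling and Control Architecture

Let $\xi$ and $v$ be the position and velocity in an inertial frame whose axis $e_3$ points downward. With attitude $R$, angular velocity $\Omega$, thrust $F_T$ and torque $\Gamma$, the nominal model of [1] is

$$\dot\xi=v,\quad m\dot v=-F_TRe_3+mge_3,\quad \dot R=R\Omega_\times,\quad \mathbf I\dot\Omega=-\Omega_\times\mathbf I\Omega+\Gamma. \tag{1}$$

The outer loop produces an acceleration command $u(t)$. It is engaged at $t=0$, and $u(t)=0$ for $t<0$. The command does not act instantaneously:

$$\dot\xi=v,\qquad \dot v(t)=\int_{[0,h]}u(t-s)\,\mu_t(ds). \tag{2}$$

Here $h>0$ is known, and the *latency profile* $(\mu_t)$ is an arbitrary, unknown, measurable family of probability measures on $[0,h]$. This includes constant and varying delays, sample-and-hold, dropped frames and moving averages. The expression *constant delay* refers to the unit mass at $h$.

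Solutions are absolutely continuous, and differential relations hold almost everywhere. For a locally Lipschitz feedback the solution is unique, and it can be continued as long as the state stays in a compact subset of the domain of the feedback. Units of length and time are fixed throughout.

### A. Control architecture

Model (2) can be realized exactly by (1) whenever $e_3^\top u\le0$. Suppose that $u$ is available with a delay at most $h_0<h$. Choose a $C^2$ probability density $\kappa$ on $\mathbb R$ supported in $[h_0,h]$, and set

$$F=m(ge_3-\kappa*u).$$

The derivatives $\dot F$ and $\ddot F$ are obtained by convolving the available commands with $\dot\kappa$ and $\ddot\kappa$. Since $e_3^\top F\ge mg$, the smallest rotation $R_d$ taking $e_3$ to $F/\|F\|$ is a smooth function of $F$. Define $\Omega_d$ by $\dot R_d=R_d(\Omega_d)_\times$ and apply

$$F_T=\|F\|,\qquad \Gamma=\mathbf I\dot\Omega_d+\Omega_d\times\mathbf I\Omega_d+\Gamma_0, \tag{3}$$

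where $\Gamma_0$ is any locally Lipschitz attitude feedback that vanishes at zero tracking error.

If $R(0)=I_3$ and $\Omega(0)=0$, uniqueness gives $(R,\Omega)\equiv(R_d,\Omega_d)$. Hence (2) holds with $\mu_t(ds)=\kappa(s)\,ds$. No time-scale separation is involved, and the only filter is the fixed moving average $\kappa$.

## III. Environment and Image Features

**Assumption 1.** The ground is the textured plane $e_3^\top\xi=0$, and the target is a single landmark at the origin. The vehicle is treated as a point.

**Assumption 2.** The spherical image $p=-\xi/\|\xi\|$ of the landmark and the translational optical flow are measured exactly at all times. They are expressed in the inertial frame by means of the IMU, as in [1], [2].

Let $d=-e_3^\top\xi$ be the height and $V=e_3^\top v=-\dot d$ the descent speed. For $d,V>0$, the features used for control are

$$q=-\frac{p}{e_3^\top p}=\frac{\xi}{d},\qquad \phi=\frac vd,\qquad \tau=\frac1{e_3^\top\phi}=\frac dV .$$

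The time-to-contact $\tau$ is the inverse of the flow divergence. All three features are unchanged when $(\xi,v)$ is multiplied by a positive constant, so their current values do not determine the height.

## IV. Controller Design

### A. Landing in an obstacle-free environment

The proposed control law is

$$u=-f(\tau)\,\big(2q+3\tau\phi\big). \tag{4}$$

Since $e_3^\top q=-1$ and $\tau e_3^\top\phi=1$, one has $e_3^\top u=-f(\tau)$. The vertical motion is therefore decoupled:

$$\dot d=-V,\qquad \dot V=-a,\qquad a(t)=\int_{[0,\min(h,t)]}f\big(\tau(t-s)\big)\,\mu_t(ds). \tag{5}$$

**Definition 1.** A positive, nonincreasing, locally Lipschitz gain $f=e^{-\Psi}$ on $(0,\infty)$ is *admissible* if there is $\tau_m>0$ with the following properties. On $[\tau_m,\infty)$, the function $\Psi$ is $C^1$ and convex, $\tau\Psi'(\tau)>1$, and

$$Z(\tau):=\frac{h}{\tau-1/\Psi'(\tau)}\cdot\frac{f(\tau)}{f(\tau+h)}<\frac14 .$$

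Moreover, $Z(\tau)\to0$ as $\tau\to\infty$.

Two gains are of particular interest. For any $A,T>0$, let

$$f_T(\tau)=Ae^{-\tau/T},\qquad f_\star(\tau)=A\Big(\frac{\log\theta}{\theta}\Big)^{\theta},\quad\theta=\max\{\tau/h,\,e\}.$$

For $f_T$ one has $Z=he^{h/T}/(\tau-T)$. For $f_\star$, the derivative

$$\frac{d\Psi}{d\theta}=\log\theta-\log\log\theta+1-\frac1{\log\theta}$$

is positive and increasing, so $f_\star(\tau)/f_\star(\tau+h)\le e(\theta+1)/\log(\theta+1)=o(\tau)$. Both gains are thus admissible, with $\tau_m$ independent of $A$.

**Theorem 1.** *Consider system (2) under the control (4), with an admissible gain and any latency profile. Suppose that the initial height $d_0>0$, descent speed $V_0>0$ and time-to-contact $\tau_0=d_0/V_0$ satisfy*

$$\tau_0>h,\qquad 5hf(\tau_0-h)<V_0\le4hf(\tau_m). \tag{6}$$

*Then the following hold for every initial horizontal position and velocity.*

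1. *The solution exists for all $t\ge0$, with $d>0$, $V>0$ and $\tau>\tau_m$. The vertical deceleration never exceeds $f(\tau_m)$.*
2. *The position $\xi$, the velocity $v$ and the command $u$ converge to zero, and $q$ converges to a finite limit.*
3. *With $L=\log(1/d)$, one has $\tau\sim\Psi^{-1}(L)$ as $t\to\infty$. In particular,*
$$L(t)\sim\sqrt{2t/T}\ \text{ for } f_T,\qquad L(t)\sim\sqrt{t\log t/h}\ \text{ for } f_\star .$$
4. *The same conclusions hold for the rigid body (1) with the inner loop (3), if $R(0)=I_3$ and $\Omega(0)=0$. In that case $F_T\ge mg$, the thrust and torque are bounded, and $(R,\Omega)\to(I_3,0)$.*

*Proof.* See Appendix B.

**Remark 1.** An admissible gain decays at least exponentially. Hence, for every height $d_0$, condition (6) holds for all sufficiently small $V_0>0$. It also holds for any $V_0\in(0,4hf(\tau_m)]$ when $d_0$ is large enough, and this speed bound can be prescribed through $A$. The bounds on the horizontal force and on the torque depend on the initial condition.

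The next result makes the computation of the Introduction precise.

**Proposition 1.** *Consider the vertical motion (5) with $f=f_T$ and an initial condition satisfying (6).*

1. *If the delay is constant and $h<\pi T/2$, then $\tau^2f(\tau)/d\to1$ and $\dot\tau\to0$. In particular, the loop gain $\tau^2|f'(\tau)|/d$ converges to $1/T$.*
2. *Fix any $T>0$ and any latency profile, and let $\dot V=-a+\triangle$, where $\triangle$ is measurable and $|\triangle|\le\delta$. There is a constant $C$ such that, for all sufficiently small $\delta>0$, the vehicle descends monotonically with*
$$\tau_m<\tau<\tau_\delta:=T\log(1/\delta)+C$$
*until it reaches the height $d_\delta:=2\delta\tau_\delta^2$. It arrives within the time $\tau_\delta\log(d_0/d_\delta)$, at a speed below $d_\delta/\tau_m$.*

*Proof.* See Appendix C.

**Remark 2.** Under the constant delay, the height $d_\delta$ is optimal up to a factor $O(\log^2(1/\delta))$, even among controllers with memory and full state measurement. Indeed, suppose that the undisturbed trajectory has $d(t)<\delta h^2/2$ at some $t\ge h$. Then the disturbance $\delta$, switched on at time $t-h$, causes a collision before any reaction takes effect.

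### B. The speed limit of memoryless landing

Consider now (5) with the constant delay and an arbitrary continuous nonincreasing function $f:(0,\infty)\to\mathbb R$. Monotonicity means that a faster image expansion never produces weaker braking. This class includes the constant-divergence law $k(1/\tau-\phi^*)$ and its versions with saturations or dead zones. Solutions are determined uniquely by the method of steps.

**Definition 2.** A solution *lands* if it exists for all $t\ge0$ with $d>0$ and $V>0$, and $d\to0$. The law $f$ is *height-independent* if, for every $d_0>0$, the solution lands for all sufficiently small $V_0>0$.

**Theorem 2.** *Let $f$ be continuous, nonincreasing and height-independent under the constant delay $h$. Then $f>0$ and*

$$\limsup_{\tau\to\infty}\frac{h\log(1/f(\tau))}{\tau\log\tau}\le1. \tag{7}$$

*Moreover, every solution that lands satisfies*

$$\limsup_{t\to\infty}\frac{\log(1/d(t))}{\sqrt{t\log t/h}}\le1. \tag{8}$$

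*Proof.* See Appendix D.

By Theorem 1 and Remark 1, the gain $f_\star$ is height-independent and attains (8). It attains the same rate under every latency profile, so tolerance of an unknown varying latency costs nothing at this order.

**Remark 3.** Since $f>0$, a law in this class cannot start a descent by itself. This explains the requirement $V_0>0$ in Theorem 1. Theorem 2 does not restrict controllers with memory, such as those of [6]–[8], nor controllers that use the apparent size of the target, as the centroid feature of [1] does.

### C. Going through a window

Let $\mathcal O\subset\mathbb R^3$ be any nonempty closed set, for instance a wall with a window. In this subsection, $d=\operatorname{dist}(\xi,\mathcal O)$ and $V=\|v\|$. The flow $\phi=v/d$ relative to the nearest point is assumed to be measured, as is done in [1] for the wall and the nearest window edge. Consider the law

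$$u=-f(\tau)\,\tau\phi,\qquad \tau=1/\|\phi\|. \tag{9}$$

**Proposition 2.** *Consider (2) under (9), with an admissible gain, any latency profile, and an initial condition satisfying (6). The vehicle moves along the ray of its initial velocity and never touches $\mathcal O$. Furthermore:*

1. *If the ray avoids $\mathcal O$, the vehicle passes each of its points in finite time and with nonzero speed, however narrow the openings are.*
2. *If the ray meets $\mathcal O$, the vehicle converges to the first point of intersection and its velocity tends to zero.*

*Proof.* See Appendix E.

### D. Application Scenario

The gain $f_\star$ is of asymptotic interest, whereas $f_T$ works with moderate constants. Take $h=T=0.1$ s and $f(\tau)=10\,e^{12-10\tau}$ m/s². Then $\tau_m=1.2$ s is allowed, because $Z(1.2)=e/11<1/4$.

Condition (6) holds whenever $\tau_0\ge2$ s and $V_0$ lies between 5 mm/s and 4 m/s. This single law therefore lands the nominal vehicle from one centimeter as well as from one kilometer, with a vertical deceleration of at most 10 m/s².

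## V. Conclusion

In the nominal model, a delay does not force an optical flow controller to know its height. A gain that decays suitably with the time-to-contact lands a descending quadrotor on a point target from any height. What the delay does impose on monotone, height-independent memoryless laws is a speed limit: the best possible height decay is $\exp(-(1+o(1))\sqrt{t\log t/h})$.

The results are theoretical, and no experiments are reported. Measurement noise, horizontal disturbances and steering toward a window are not treated. It remains open whether a nonmonotone law, or one that allows rebounds, can beat the limit.

## Appendix

Throughout the Appendix, $\gamma=a/V$.

### A. A braking lemma

Let $D$ be a 1-Lipschitz function with $D(0)=d_0$. Consider

$$\dot\ell=V,\quad \ell(0)=0,\qquad d=D(\ell),\qquad\dot V=-a,\qquad\tau=d/V,$$

with $a$ as in (5), and put $V=V_0$ for $t<0$. System (5) is the case $D(\ell)=d_0-\ell$.

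**Lemma 1.** *Let $f$ be admissible and let (6) hold.*

1. *The solution exists for all $t\ge0$, with $d>0$, $V>0$, $\tau>\tau_m$ and $z:=hf(\tau)/V<1/4$.*
2. *If $\ell$ is bounded, then $d$, $V$ and $\gamma$ tend to zero and $\tau\to\infty$. Moreover, uniformly for $s\in[0,2h]$,*
$$\frac{d(t-s)}{d(t)}\to1,\qquad\frac{V(t-s)}{V(t)}\to1,\qquad\frac{\tau(t-s)}{\tau(t)}\to1. \tag{10}$$

*Proof of Item 1:* By (6), $z(0)<1/5$. Let $[0,t_1)$ be the maximal interval on which the solution exists with $d,V>0$ and $z<1/4$. On this interval $V$ is nonincreasing, so $f(\tau)<V_0/(4h)\le f(\tau_m)$. Hence $\tau>\tau_m$ and $\dot d\ge-d/\tau_m$.

The bound on $z$ also gives $a(t)\le V(t-h)/(4h)$, and therefore

$$V(t)\ge V(t-h)-\tfrac14V(t-2h).$$

Induction over intervals of length $h$ yields

$$V(t)\ge V(t-h)/2. \tag{11}$$

Thus $d$ and $V$ stay bounded, and bounded away from zero, on bounded intervals. If $t_1<\infty$, the solution extends to $t_1$, and $z(t_1)=1/4$.

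Since $|\dot d|\le V$, one has

$$\dot\tau\ge-1+\tau\gamma\ge-1. \tag{12}$$

Up to time $h$, this gives $\tau\ge\tau_0-h$. By (6), it follows that $V\ge V_0-hf(\tau_0-h)>4V_0/5$ and $z<1/4$. So $t_1>h$.

For $t\ge h$ and $s\in[0,h]$, inequality (12) gives $\tau(t-s)\le\tau(t)+h$. Consequently $a\ge f(\tau+h)$, whatever the latency profile. It follows that

$$\frac{d}{dt}\log z=-\Psi'(\tau)\dot\tau+\gamma\le\Psi'(\tau)\Big[1-\Big(\tau-\frac1{\Psi'(\tau)}\Big)\gamma\Big]\le\Psi'(\tau)\Big[1-\frac z{Z(\tau)}\Big]. \tag{13}$$

Since $Z(\tau(t_1))<1/4$, the right-hand side is negative just before $t_1$. Then $z$ cannot reach $1/4$ at $t_1$ from below. Hence $t_1=\infty$.

*Proof of Item 2:* The speed $V$ is nonincreasing and integrable, so it tends to zero. From $f(\tau)<V/(4h)$ one gets $\tau\to\infty$, and hence $Z(\tau)\to0$.

By convexity, $\Psi'(\tau)\ge c:=\Psi'(\tau_m)>0$. For any $\epsilon>0$ and all large $t$, inequality (13) shows that $\frac d{dt}\log z\le-c$ whenever $z\ge\epsilon$. Thus $z\to0$. By (11),

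$$\gamma(t)\le\frac2h\max_{[t-h,t]}z\to0.$$

The logarithmic derivatives of $d$, $V$ and $\tau$ therefore tend to zero, which proves (10).

Finally, $d$ has a limit $d_\infty\ge0$. Suppose that $d_\infty>0$. For large $t$, (10) and the exponential decay of $f$ give

$$a\le f(\tau/2)\le f\big(d_\infty/(4V)\big)\le V^2 .$$

Then $\frac d{dt}(1/V)\le1$, so $V$ is not integrable. This is a contradiction. ∎

### B. Proof of Theorem 1

*Proof of Item 1:* Lemma 1 applies to (5), and so does its second item, since $\ell<d_0$. Once the vertical motion is given, the horizontal motion obeys a linear delay equation with locally bounded coefficients. It therefore exists for all time.

*Proof of Item 2:* Let the subscript $\perp$ denote the horizontal component, and set

$$w=v_\perp/V,\qquad\zeta=q_\perp+w .$$

The vector $d\,\zeta=\xi_\perp+\tau v_\perp$ is the point where the current line of flight meets the ground. By (4), $u_\perp=-f(\tau)(w+2\zeta)$.

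For $t\ge h$, define the measure $\nu_t(ds)=f(\tau(t-s))\,\mu_t(ds)/V(t)$, whose total mass is $\gamma(t)$. Differentiation gives

$$\dot q_\perp=\frac\zeta\tau,\qquad\dot w=\int\big[w(t)-w(t-s)-2\zeta(t-s)\big]\,\nu_t(ds).$$

Consequently,

$$\dot\zeta=\Big(\frac1\tau-2\gamma\Big)\zeta+r,\qquad r=\int\Big[3\big(\zeta(t)-\zeta(t-s)\big)-\big(q_\perp(t)-q_\perp(t-s)\big)\Big]\nu_t(ds). \tag{14}$$

For large $t$ one has $\tau\ge h$ on $[t-h,t]$, so $\|r\|\le7\gamma\max_{[t-h,t]}\|\zeta\|$. Since $\gamma$ and $1/\tau$ tend to zero, both $\|\dot\zeta\|$ and $\|\dot q_\perp\|$ are at most $o(1)\max_{[t-h,t]}\|\zeta\|$. Using these bounds for the increments in (14) gives the sharper estimate

$$\|r(t)\|\le o(1)\,\gamma(t)\max_{[t-2h,t]}\|\zeta\|.$$

Now put $y=d\,\zeta/V^{3/2}$. Then $\dot y=-\frac\gamma2y+d\,r/V^{3/2}$. By (10), there is a time $t_0$ such that

$$\frac d{dt}\|y\|\le-\frac\gamma2\|y\|+\frac\gamma4\max_{[t-2h,t]}\|y\|,\qquad t\ge t_0 .$$

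Let $Y>\max_{[t_0-2h,t_0]}\|y\|$, and suppose that $\|y\|$ reaches $Y$ at a first later time. Just before that time $\|y\|\ge Y/2$, so its derivative is nonpositive, which is impossible. Hence $y$ is bounded.

It follows that $\|\zeta\|=\|y\|\sqrt d\,\tau^{-3/2}\le C\sqrt d$ for some constant $C$, and

$$\|\dot q_\perp\|\le C\sqrt d/\tau=-2C\,\tfrac d{dt}\sqrt d .$$

The right-hand side is integrable, so $q_\perp$ converges. So does $w=\zeta-q_\perp$. Since $d$, $V$ and $f(\tau)$ tend to zero, so do $\xi=d\,q$, $v=V(w+e_3)$ and $u$.

*Proof of Item 3:* For large $t$, Lemma 1 gives $f(\tau)<d/(4h\tau)\le d$. This means that $\tau\ge\Psi^{-1}(L)$.

For the reverse bound, fix $\lambda>1$. By (10) and the bound $\Psi'\ge c$, for large $t$,

$$a\le f(\tau/\lambda)\le\frac{f(\tau/\lambda^2)}{2\tau^2}.$$

Whenever $\tau\ge\lambda^2\Psi^{-1}(L)$, one has $f(\tau/\lambda^2)\le d$, and hence $\dot\tau=-1+\tau^2a/d\le-1/2$. Since $\Psi^{-1}(L(t))$ is increasing, eventually $\tau\le\lambda^2\Psi^{-1}(L)$ for all time. As $\lambda>1$ is arbitrary, $\tau\sim\Psi^{-1}(L)$.

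It remains to use $\dot L=1/\tau$. For $f_T$ one has $\tau\sim TL$, so $L^2\sim2t/T$. For $f_\star$ one has $\tau\sim hL/\log L$, so

$$\frac d{dt}\frac{L^2}{\log L}\to\frac2h .$$

Then $L^2/\log L\sim2t/h$, which gives $\log L\sim\frac12\log t$ and $L^2\sim t\log t/h$.

*Proof of Item 4:* Since $e_3^\top u=-f(\tau)<0$, Section II-A applies. The command $u$ is bounded and tends to zero. Thus $F$, $\dot F$ and $\ddot F$ are bounded and tend to $mge_3$, $0$ and $0$, respectively. The claims follow from (3) and $e_3^\top F\ge mg$. ∎

### C. Proof of Proposition 1

Let $\beta=\tau^2f(\tau)/d$ and $x=\log\beta$. With or without the disturbance,

$$\dot x=-\Big(\frac1T-\frac2\tau\Big)\dot\tau+\frac1\tau. \tag{15}$$

*Proof of Item 1:* For $t\ge h$,

$$\dot\tau=-1+\chi(t)\,e^{x(t-h)},\qquad\chi(t)=\frac{\tau(t)^2\,d(t-h)}{\tau(t-h)^2\,d(t)}, \tag{16}$$

and $\chi\to1$ by (10). Hence

$$\dot x=k_1(t)-k_2(t)\,e^{x(t-h)},\qquad k_1,k_2\to1/T .$$

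Consider times so large that $k_1,k_2\in[1/(2T),2/T]$. Then $\dot x\le2/T$. If $x(t)>\log4+2h/T$, it follows that $x(t-h)>\log4$ and $\dot x(t)<0$. So $x$ is bounded above, and thus $\dot x\ge-M$ for some $M>0$. If $x(t)<-\log4-Mh$, it follows that $x(t-h)<-\log4$ and $\dot x(t)>0$. Therefore $x$ is bounded and Lipschitz.

Let $t_n\to\infty$. By the Arzelà–Ascoli theorem, a subsequence of $x(t_n+\cdot)$ converges locally uniformly on $\mathbb R$ to a bounded Lipschitz solution of

$$T\dot{\bar x}(t)=1-e^{\bar x(t-h)}. \tag{17}$$

The substitution $y(t)=e^{\bar x(ht)}-1$ turns (17) into Wright's equation

$$\dot y(t)=-\alpha\,y(t-1)\big(1+y(t)\big),\qquad\alpha=h/T .$$

For $0<\alpha<\pi/2$, its zero solution is asymptotically stable by linearization, and it attracts every solution with $y>-1$ [14, Theorem 1.5]. For $\alpha\le3/2$, the latter fact is due to Wright [13].

By stability and continuous dependence, the attraction in (17) is uniform on compact sets of initial functions. All segments of $\bar x$ of length $h$ lie in one such set, and $\bar x$ extends infinitely far into the past. Hence $\bar x\equiv0$. This proves that $x\to0$, and (16) gives $\dot\tau\to0$.

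*Proof of Item 2:* Set

$$B=3e^{3h/(2T)},\qquad\tau_1=\max\{\tau_m,\,4T,\,16Bh\},\qquad C=T\log(2A)+8Bh,$$

so that $f(\tau_\delta-8Bh)=\delta/2$. As long as $\tau\le\tau_\delta$ and $d\ge d_\delta$,

$$\dot\tau=-b+\frac{\tau^2a}{d},\qquad b=1+\frac{\tau^2\triangle}{d}\in\Big[\frac12,\frac32\Big]. \tag{18}$$

For the undisturbed solution, (18) holds at all times with $b=1$.

In both cases $\dot\tau\ge-3/2$. For $t\ge h$ this gives $a\ge f(\tau+3h/2)$, that is, $\tau^2a/d\ge3\beta/B$. By (15) and (18),

$$\tau\ge4T\ \text{ and }\ \beta\ge5B/6\quad\Longrightarrow\quad\dot\tau\ge1\ \text{ and }\ \dot x\le-\frac1{4T}. \tag{19}$$

By Lemma 1 and (19), the undisturbed solution satisfies, for all large $t$,

$$\beta<B,\qquad\tau>\tau_1,\qquad\tau(t)<2\min_{[t-h,t]}\tau,\qquad Bd<\tau_1^2f(\tau_1). \tag{20}$$

Fix $t_1\ge3h$ such that (20) holds on $[t_1-2h,t_1]$. By Gronwall's inequality, for small $\delta$ the disturbed solution also satisfies (20) there. For small $\delta$ it also satisfies $\tau_m<\tau<\tau_\delta$ and $d>d_\delta$ on $[0,t_1]$.

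Let $t_2>t_1$ be the first time at which (20), $\tau<\tau_\delta$ or $d>d_\delta$ fails. Until then, the state stays in a compact subset of $\{d,V>0\}$ and $\dot d\le-d/\tau_\delta$. So $t_2$ exists, and $t_2\le\tau_\delta\log(d_0/d_\delta)$.

On $[t_1-h,t_2]$ one has $d(t-s)/d(t)\le e^{h/\tau_1}\le2$ for $s\in[0,h]$. Hence

$$\dot\tau\le\frac{\tau^2a}{d}\le B\max_{s\in[0,h]}\frac{\tau(t)^2\,d(t-s)}{\tau(t-s)^2\,d(t)}\le8B. \tag{21}$$

The conditions are now checked at $t_2$.

- By (19), $\beta$ cannot reach $B$ from below.
- The last inequality in (20) persists because $d$ decreases.
- These two facts give $\tau^2f(\tau)<\tau_1^2f(\tau_1)$, which excludes $\tau=\tau_1$.
- By (21), $\min_{[t_2-h,t_2]}\tau\ge\tau(t_2)-8Bh>\tau(t_2)/2$.
- Suppose that $\tau(t_2)=\tau_\delta$. By (21), just before $t_2$ one has $a\le f(\tau-8Bh)<\delta$, and so $\tau^2a/d<1/2$. Then $\dot\tau<0$ by (18), a contradiction.

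The only remaining possibility is $d(t_2)=d_\delta$. At that time $V=d_\delta/\tau<d_\delta/\tau_m$. ∎

### D. Proof of Theorem 2

Here $a=0$ for $t<h$, and $a(t)=f(\tau(t-h))$ for $t\ge h$.

*Step 1: The law is positive.* Suppose that $f(s)=-c<0$ for some $s$. Take $d_0<ch^2/2$, and take $V_0$ so small that $\tau_0-h\ge s$. Then $\dot V\ge c$ on $[h,2h]$, and the vehicle hits the ground by time $2h$. So $f\ge0$.

Suppose next that $f$ has a zero, and let $s_*\ge0$ be the infimum of its zeros. Take $d_0=1$ and $V_0$ so small that $\tau_0>s_*$. The speed stays equal to $V_0$ until time $\tau_0-s_*+h$. If $s_*\le h$, the vehicle has hit the ground by then. If $s_*>h$, a landing solution would lose the speed $\int_{s_*-h}^{s_*}f>0$ during the next interval of length $h$. This is impossible for small $V_0$. Hence $f>0$.

In particular, along every solution $V$ is nonincreasing and $\dot\tau=-1+\tau\gamma\ge-1$.

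*Step 2: The law cannot be too steep.* Fix $d_0=1$, and choose $\bar V>0$ such that all initial speeds in $(0,\bar V]$ lead to landing. Let $\epsilon\in(0,1)$, $h'=(1-\epsilon)^2h$ and $s_0=\max\{h,1/\bar V\}$. The claim is that

$$f(s)\ge\min\Big\{\frac{\epsilon}{2s^2},\ \frac{\epsilon^2h}{2s}\,f(s-h')\Big\}\qquad\text{for all }s>s_0. \tag{22}$$

Put $W=2sf(s)/\epsilon$. If $W\ge1/s$, then (22) holds, so assume that $W<1/s$. A shooting argument will produce a solution that first reaches $\tau=s$ with speed exactly $W$.

Let $S$ be the set of $V_0\in(0,1/s]$ whose trajectory meets the closed set

$$K=\{(d,V):\ V\ge W,\ d\le sV\}.$$

Then $1/s\in S\subset[W,1/s]$. A trajectory can meet $K$ only at times $t\le1/W$, since until then it has descended at speed at least $W$. By the method of steps, solutions depend continuously on $V_0$, uniformly on bounded time intervals. So $S$ is closed.

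Consider the solution with $V_0=\min S$. It does not meet the interior of $K$, since otherwise slightly smaller initial speeds would belong to $S$. Let $t_*$ be the first time at which it meets $K$. On $[0,t_*]$ one has $V\ge W$, and $\tau(0)\ge s$. Hence $\tau\ge s$ on $[0,t_*]$ and $\tau(t_*)=s$.

On $[t_*,t_*+h]$, it follows that $a\le f(s)=\epsilon W/(2s)$. Since $s>h$, this gives $V\ge W/2$, and then $\dot\tau\le-1+\epsilon\tau/s$. Therefore

$$\tau(t_*+\sigma)\le s-(1-\epsilon)\sigma,\qquad0\le\sigma\le h. \tag{23}$$

If $V(t_*)>W$, then by (23) the trajectory would enter the interior of $K$ just after $t_*$. So $V(t_*)=W$.

The commands issued during $[t_*,t_*+h]$ take effect during $[t_*+h,t_*+2h]$, and the speed stays positive. Using (23) for $\sigma\ge(1-\epsilon)h$, one obtains

$$W>\int_0^hf\big(\tau(t_*+\sigma)\big)\,d\sigma\ge\epsilon h\,f(s-h').$$

This proves (22).

Now set $C=2/(\epsilon^2h)$ and $\underline f(s)=c\,(Cs)^{-s/h'}$. Then $\underline f(s)\le\underline f(s-h')/(Cs)$ for $s>h'$. Choose $c>0$ so small that $\underline f\le f$ on $[s_0-h',s_0]$ and $\underline f(s)\le\epsilon/(2s^2)$ for $s\ge s_0$. By (22) and induction over intervals of length $h'$, one has $f\ge\underline f$ on $[s_0,\infty)$. The upper limit in (7) is thus at most $h/h'$. Letting $\epsilon\to0$ proves (7).

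*Step 3: The rate.* Take any solution that lands. Its speed is nonincreasing and integrable, so it tends to zero. For $t\ge h$, the positivity of $V(t+h)$ and the bound $\dot\tau\ge-1$ give

$$V(t)>\int_{t-h}^tf(\tau(\sigma))\,d\sigma\ge hf\big(\tau(t)+h\big).$$

Hence $\tau\to\infty$. By (7),

$$L=-\log(\tau V)\le(1+o(1))\,\frac{\tau\log\tau}{h}.$$

Since $L\to\infty$, inverting this inequality gives $\tau\ge(1-o(1))\,hL/\log L$. As $\dot L=1/\tau$,

$$\frac d{dt}\frac{L^2}{\log L}\le\frac{2L}{\tau\log L}\le\frac{2+o(1)}h .$$

Thus $L^2/\log L\le(2+o(1))\,t/h$. This implies $\log L\le(\frac12+o(1))\log t$, and then $L^2\le(1+o(1))\,t\log t/h$, which is (8). ∎

### E. Proof of Proposition 2

Let $n=v(0)/V_0$ and $D(\ell)=\operatorname{dist}(\xi(0)+\ell n,\mathcal O)$. The function $D$ is 1-Lipschitz. Take the solution $(\ell,V)$ provided by Lemma 1. Since $V>0$, the pair $\xi=\xi(0)+\ell n$, $v=Vn$ solves (2) and (9). By uniqueness it is the motion of the vehicle, and $d>0$ at all times.

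If $\ell$ is bounded, Lemma 1 gives $d\to0$ and $V\to0$, so $\xi$ converges to a point of $\mathcal O$ on the ray. When the ray avoids $\mathcal O$, this is impossible, and so $\ell\to\infty$. When the ray meets $\mathcal O$, the vehicle cannot pass the first point of intersection. Then $\ell$ is bounded, and $\xi$ converges to that point. ∎
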